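# Surjective Kernel Distribution Embeddings: Compact Supports, Growth Thresholds and Temperate Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel mean embeddings of finite measures usually fill only a small part of a reproducing kernel Hilbert space (RKHS). Simon-Gabriel and Schölkopf extended the embedding to Schwartz distributions and asked whether every RKHS is the embedding of a space of distributions. We split their problem in three.

(I) For which kernels is the answer positive?

(II) How fast must the distributions then grow?

(III) When do the usual spaces of distributions suffice?

For a smooth kernel, the answer is positive if and only if the RKHS functions supported in any given compact set form a finite-dimensional space. Otherwise, a generic RKHS function is not the embedding of any distribution. The answer is not monotone in the smoothness of the kernel: it is positive for Matérn kernels, negative for the spectral densities $e^{-|\xi|^\alpha}$ with $\alpha<1$, and positive again for $\alpha\ge1$. For (II), we find the threshold $e^{|x|^2-o(|x|)}$ for the Gaussian kernel and a doubly exponential threshold for the Cauchy kernel. We answer (III) for all stationary kernels whose spectral measure is not purely singular.

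## 1 Introduction

An RKHS $\mathcal H_k$ is the completion of the finite sums $\sum_i c_i\,k(\cdot,x_i)$. It is tempting to think of all its elements as superpositions $\int k(\cdot,x)\,d\mu(x)$, that is, as kernel mean embeddings (KMEs). Finite measures are too few for this picture to be correct (Steinwart and Ziegel, 2021).

Simon-Gabriel and Schölkopf (2016) enlarged the range of the KME by embedding Schwartz distributions. In their Section 7.6, they ask when the enlarged KME is surjective, and whether the kernel metric then makes its domain a topological space of distributions. They show that both hold when the test functions form a dense, continuously contained subspace of $\mathcal H_k$. This covers Sobolev spaces but not the Gaussian kernel. They leave open whether every RKHS is the KME of a space of distributions.

We show that the answer is no, and determine the obstruction. For smooth kernels, it is the presence of infinitely many linearly independent RKHS functions with a common compact support (Theorem 3). For isotropic kernels, it produces a forbidden band of spectral decay rates, with Matérn kernels on one side and analytic kernels on the other (Theorem 7).

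In particular, the Gaussian kernel is *not* a counterexample. Its RKHS functions are analytic, so the sections $k(\cdot,x)$ with $|x|>R$ span a dense subspace for every $R$. Approximate $f$ by a finite sum of sections, approximate the error by sections located further away, and continue. Each compact set receives finitely many corrections, so the coefficients add up to a Radon measure. A compactly supported RKHS function is orthogonal to all distant sections, and this is what can stop the procedure.

The resulting measures grow quickly, and their integrals converge only conditionally. Neither defect can be removed. Theorem 10 finds the necessary growth for the Gaussian and Cauchy kernels. Theorem 12 shows that function spaces which are stable under smooth cut-offs give a surjective KME only for temperate spectral densities, unless the spectrum is purely singular. Table 1 gives examples.

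| Kernel | Spectral density | Onto through a usual space? | KME of a space of distributions? | Growth needed |
|---|---|---|---|---|
| Matérn | $(1+\lvert\xi\rvert^2)^{-s}$ | yes | yes | |
| Stable, $0<\alpha<1$ | $e^{-\lvert\xi\rvert^\alpha}$ | no | no | |
| Smooth, compactly supported | | no | no | |
| Cauchy, $d=1$ | $e^{-\lvert\xi\rvert}$ | no | yes | $\exp(A(x)e^{\pi\lvert x\rvert})$, $A\to\infty$ |
| Gaussian | $e^{-\lvert\xi\rvert^2/2}$ | no | yes | $e^{\lvert x\rvert^2-o(\lvert x\rvert)}$ |

*Table 1: Stationary kernels on $\mathbb R^d$. Each "no" means that only a meagre subset of the RKHS is reached. The first row was known.*

Section 2 fixes notations. Sections 3, 4 and 5 treat questions (I), (II) and (III), and Section 6 discusses related work. The longer proofs are in Appendix A. Appendix B states the two results from complex analysis that they use.

## 2 Definitions and Notations

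**Input space and kernel.** The input space $\mathcal X$ is a non-empty open subset of $\mathbb R^d$. Scalars are complex and inner products are linear on the left. We always assume that $\mathcal H_k$ consists of continuous functions, so it is separable. The kernel is *smooth* if $\mathcal H_k\subset\mathscr C^\infty$. For a compact $K\subset\mathcal X$, we write
$$\mathcal H_k(K):=\{g\in\mathcal H_k : \operatorname{supp}g\subset K\}.$$

**Functions and distributions.** The spaces $\mathscr C^m$, $\mathscr C_c^\infty$ and the space of distributions $\mathscr D'$ carry their usual topologies. We put $\|\varphi\|_{\mathscr C^m}:=\max_{|p|\le m}\sup|\partial^p\varphi|$. The Fréchet space on which all these norms are finite is $\mathscr C_b^\infty$. The symbol $\hookrightarrow$ denotes a continuous inclusion. By the closed graph theorem, $\mathcal H_k\subset\mathscr C^m$ implies $\mathcal H_k\hookrightarrow\mathscr C^m$. Radon measures are complex and locally finite. Finally, $\bar D(\varphi):=\overline{D(\bar\varphi)}$ and $e_a(x):=e^{ia\cdot x}$.

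**Embeddings.** A locally convex space $\mathcal F$ is *normal* if $\mathscr C_c^\infty\hookrightarrow\mathcal F\hookrightarrow\mathscr D'$ and $\mathscr C_c^\infty$ is dense in $\mathcal F$. Its dual is then a space of distributions. Suppose that $\mathcal H_k\hookrightarrow\mathcal F$. A distribution $D$ *embeds through* $\mathcal F$ if $\bar D\in\mathcal F'$. As in Simon-Gabriel and Schölkopf (2016), its KME $\Phi_k(D)\in\mathcal H_k$ is defined by
$$\langle g,\Phi_k(D)\rangle_k=\bar D(g)\qquad\text{for all }g\in\mathcal H_k .$$
For a compactly supported measure and $\mathcal F\hookrightarrow\mathscr C^0$, this is $\int k(\cdot,x)\,d\mu(x)$. The kernel semi-metric is $d_k(D,T):=\|\Phi_k(D-T)\|_k$.

**Stationary kernels.** These are the kernels $k(x,y)=\int e^{i(x-y)\cdot\xi}\,d\Lambda(\xi)$ on $\mathbb R^d$, where the spectral measure $\Lambda$ is positive, finite and non-zero. We normalise the Fourier transform by $g(x)=\int e^{ix\cdot\xi}\hat g(\xi)\,d\xi$. Then $g\in\mathcal H_k$ iff $\hat g=\gamma\Lambda$ with $\gamma\in L^2(\Lambda)$, and $\|g\|_k=\|\gamma\|_{L^2(\Lambda)}$. Write $\Lambda=w\,d\xi+\Lambda_s$ with $\Lambda_s$ singular. When $\hat g$ is a function, with the convention $0/0=0$,
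$$\|g\|_k^2=\int|\hat g|^2/w .\tag{1}$$

**Meagre sets.** A set is meagre if it is a countable union of nowhere dense sets. By Baire's theorem, its complement in $\mathcal H_k$ is dense. All our lower bounds use the following form of the Banach–Steinhaus theorem.

**Lemma 1.** *Let $S_0,S_1,\dots$ be unbounded subsets of $\mathcal H_k$. The functions $f$ such that $\sup_{g\in S_m}|\langle g,f\rangle_k|<\infty$ for some $m$ form a meagre set.*

*Proof.* The set $\{f:\sup_{g\in S_m}|\langle g,f\rangle_k|\le n\}$ is closed, convex and symmetric. If it had an interior point, it would contain a ball centred at $0$, and $S_m$ would be bounded. ∎

## 3 When Is an RKHS the Embedding of a Space of Distributions?

We prove the positive results for a strong notion of surjectivity and the negative results for a weak one.

**Definition 2.**

(i) $\mathcal H_k$ is *distributional* if there are a normal Fréchet space $\mathcal F$, with $\mathcal H_k\hookrightarrow\mathcal F\hookrightarrow\mathscr C^0$, and a vector space $\mathcal D$ of distributions embedding through $\mathcal F$, such that $\Phi_k:\mathcal D\to\mathcal H_k$ is bijective and $(\mathcal D,d_k)\hookrightarrow\mathscr D'$.

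(ii) A distribution $D$ *represents* $f\in\mathcal H_k$ if $\langle\varphi,f\rangle_k=\bar D(\varphi)$ for all $\varphi\in\mathcal H_k\cap\mathscr C_c^\infty$.

Property (i) answers both questions of Simon-Gabriel and Schölkopf positively. Property (ii) holds whenever $f$ is the KME of $D$ through some normal space. It also passes to limits: if $D_j$ represents $f_j$, $D_j\to D$ in $\mathscr D'$ and $f_j\to f$ weakly, then $D$ represents $f$. So if no distribution represents $f$, then no choice of $\mathcal F$, and no truncation or regularisation of the integral, makes $f$ a KME.

### 3.1 Smooth Kernels

**Theorem 3 (Dichotomy for Smooth Kernels).** *Let $k$ be smooth.*

(i) *If $\mathcal H_k(K)$ is finite-dimensional for every compact $K\subset\mathcal X$, then $\mathcal H_k$ is distributional.*

(ii) *Otherwise, the functions represented by a distribution form a meagre subset of $\mathcal H_k$.*

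*Proof of (ii).* Let $(g_n)$ be an infinite orthonormal sequence in some $\mathcal H_k(K)$. It converges to $0$ weakly, hence pointwise. For each $m$, the norms $\|g_n\|_{\mathscr C^{m+1}}$ are bounded, because $\mathcal H_k\hookrightarrow\mathscr C^\infty$. The Arzelà–Ascoli theorem gives $\|g_n\|_{\mathscr C^m}\to0$. Thus
$$S_m:=\{g\in\mathcal H_k(K):\|g\|_{\mathscr C^m}\le1\}$$
is unbounded in $\mathcal H_k$. Every distribution has finite order on $K$, so it is bounded on some $S_m$. Lemma 1 concludes. ∎

Part (i) follows from a construction that needs no smoothness.

**Proposition 4.** *Let $\mathcal H_k\subset\mathscr C^m$, with $0\le m\le\infty$, and let every $\mathcal H_k(K)$ be finite-dimensional. Then $\mathcal H_k$ is distributional. One can take $\mathcal F\hookrightarrow\mathscr C^m$, and take for $\mathcal D$ a space of Radon measures carried by one fixed locally finite set.*

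The inclusion $\mathcal F\hookrightarrow\mathscr C^m$ ensures that the compactly supported distributions of order $m$ also embed through $\mathcal F$, with their usual KME.

*Proof. Step 1: the measures.* Let $\emptyset=K_0\subset K_1\subset\cdots$ be compact subsets of $\mathcal X$ such that every compact subset lies in one of them. Put $V_j:=\mathcal H_k(K_j)$. Form an orthonormal basis $b_1,b_2,\dots$ of $\mathcal H_k$ by joining orthonormal bases of the spaces $V_{j+1}\ominus V_j$ and of $(\bigcup_jV_j)^\perp$. For each $j$, all but finitely many $b_n$ are orthogonal to $V_j$. Hence
$$j(n):=\max\{j\le n: b_n\perp V_j\}$$
takes each value only finitely often.

Let $Z$ be a finite set. A function orthogonal to all $k(\cdot,x)$ with $x\notin K_j\cup Z$ vanishes outside $K_j\cup Z$. By continuity it vanishes outside $K_j$. These sections therefore span a dense subspace of $V_j^\perp$. So we can choose, one after the other, finitely supported measures $\mu_n$ on $\mathcal X\setminus K_{j(n)}$, with pairwise disjoint supports, such that
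$$\|\Phi_k(\mu_n)-b_n\|_k\le2^{-n-1}.\tag{2}$$
Each compact set meets only finitely many of these supports.

*Step 2: the spaces.* By (2), the operator $U:b_n\mapsto\Phi_k(\mu_n)$ satisfies $\|U-I\|\le1/2$, so it is invertible. Define
$$\mathcal D:=\Big\{\sum_nc_n\mu_n: c\in\ell^2\Big\},\qquad \mathcal F:=\Big\{h\in\mathscr C^m:\sum_n|\bar\mu_n(h)|^2<\infty\Big\}.$$
The map $h\mapsto(h,(\bar\mu_n(h))_n)$ identifies $\mathcal F$ with a closed subspace of $\mathscr C^m\times\ell^2$, which makes it a Fréchet space. Local finiteness gives $\mathscr C_c^\infty\hookrightarrow\mathcal F$. The identity $\bar\mu_n(g)=\langle U^*g,b_n\rangle_k$ gives $\mathcal H_k\hookrightarrow\mathcal F$.

By the Hahn–Banach theorem, each continuous linear form on $\mathcal F$ can be written $T+\sum_n\bar c_n\bar\mu_n$, where $T\in(\mathscr C^m)'$ has compact support and $c\in\ell^2$. Suppose that it vanishes on $\mathscr C_c^\infty$. For large $n$, the non-empty support of $\mu_n$ meets neither $\operatorname{supp}T$ nor the other supports, so $c_n=0$. The form then belongs to $(\mathscr C^m)'$. It is zero because $\mathscr C_c^\infty$ is dense in $\mathscr C^m$. Thus $\mathcal F$ is normal.

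The measure $\sum c_n\mu_n$ embeds through $\mathcal F$, and its KME is $U(\sum c_nb_n)$. So $\Phi_k:\mathcal D\to\mathcal H_k$ is bijective. Convergence for $d_k$ implies convergence of each coefficient $c_n$, hence convergence in total variation on every compact set. ∎

**Corollary 5.**

(i) *Every RKHS of real-analytic functions on $\mathcal X$ is distributional.*

(ii) *The RKHS of a smooth stationary kernel is distributional iff it contains no non-zero function with compact support. It is therefore never distributional when $k(\cdot,0)\in\mathscr C_c^\infty$.*

*Proof.* A real-analytic function with compact support is zero. For (ii), the translates $g(\cdot-t)$, $|t|\le1$, of a non-zero compactly supported function have a common compact support. Taking Fourier transforms shows that they are linearly independent. ∎

*Remark 6.* In general one cannot also require that $\mathcal D$ contain all Dirac masses. Suppose that it does, and let $\varphi\in\mathscr C_c^\infty$. The antilinear form $\Phi_k(D)\mapsto\bar D(\varphi)$, $D\in\mathcal D$, is continuous, so it equals $\langle g,\cdot\rangle_k$ for some $g\in\mathcal H_k$. Taking $D=\delta_x$ gives $g=\varphi$. Hence $\mathscr C_c^\infty\subset\mathcal H_k$, and only $\Phi_k(0)$ is orthogonal to all test functions. The inclusion is continuous by the closed graph theorem. Under this extra requirement, the sufficient condition of Simon-Gabriel and Schölkopf is thus also necessary.

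### 3.2 Isotropic Kernels

The next theorem, proved in Appendix A.1, covers rough and smooth kernels at once.

**Theorem 7 (Forbidden Band).** *Let $k$ be stationary with spectral measure $W(|\xi|)\,d\xi$, where $W$ is non-increasing on $(0,\infty)$. Then $\mathcal H_k$ is distributional iff one of the following holds.*

(i) *There are $c,N>0$ such that $W(r)\ge c\,r^{-N}$ for all $r\ge1$.*

(ii) $\displaystyle\int_1^\infty r^{-2}\log W(r)\,dr=-\infty$.

*If neither holds, the functions represented by a distribution form a meagre set.*

For $W(r)=e^{-r^\alpha}$, the RKHS is thus distributional iff $\alpha\ge1$. All these kernels are smooth and characteristic to all integrable distributions (Simon-Gabriel and Schölkopf, 2016, Section 6.1). Smoothness and universality therefore do not detect the transition.

## 4 How Fast Must the Measures Grow?

In this section $\mathcal X=\mathbb R^d$. We give the embedding of Proposition 4 a concrete form and measure its cost.

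**Definition 8.** A function $f\in\mathcal H_k$ is an *improper KME* of a Radon measure $\mu$ if, for some radii $R_j\to\infty$,
$$\int_{|x|\le R_j}k(\cdot,x)\,d\mu(x)\longrightarrow f\quad\text{in }\mathcal H_k .$$
A continuous weight $\rho>0$ is *sufficient* if every $f\in\mathcal H_k$ is an improper KME of some $\mu$ with $\int\rho\,d|\mu|<\infty$.

Informally, $\rho$ is sufficient when measures growing like $1/\rho$ reach the whole RKHS. This is governed by the possible decay of the RKHS functions.

**Proposition 9.** *Let $B_\rho:=\{g\in\mathcal H_k:|g|\le\rho\}$.*

(i) *If $B_\rho=\{0\}$, then $\rho$ is sufficient. The radii can be chosen independently of $f$, and the measures can be chosen to form a space $\mathcal D$ as in Proposition 4.*

(ii) *If $B_\rho$ is unbounded in $\mathcal H_k$, then the improper KMEs of the measures with $\int\rho\,d|\mu|<\infty$ form a meagre set.*

*Proof.* (i) Fix $R,\varepsilon>0$. Consider the KMEs of the finitely supported measures on $\{|x|>R\}$ with $\int\rho\,d|\mu|\le\varepsilon$. They form a convex balanced set. If it were not dense, some $g\ne0$ would satisfy $|\langle g,\cdot\rangle_k|\le1$ on it. Testing on multiples of Dirac masses would give $|g(x)|\le\rho(x)/\varepsilon$ for $|x|>R$. Then $g/\rho$ would be bounded, and a non-zero multiple of $g$ would lie in $B_\rho$. So the set is dense.

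Given an orthonormal basis $(b_n)$, we can therefore choose successively finitely supported measures $\mu_n$ and radii $R_n\ge R_{n-1}+1$ such that (2) holds and
$$\operatorname{supp}\mu_n\subset\{R_{n-1}<|x|\le R_n\},\qquad\int\rho\,d|\mu_n|\le2^{-n}.$$
Step 2 of the proof of Proposition 4 applies. For $\mu=\sum c_n\mu_n\in\mathcal D$, we have $\int\rho\,d|\mu|<\infty$. The truncated integrals equal $U(\sum_{n\le j}c_nb_n)$ and converge to $\Phi_k(\mu)$.

(ii) If $f$ is an improper KME of $\mu$, then $|\langle g,f\rangle_k|\le\int\rho\,d|\mu|$ for all $g\in B_\rho$. Apply Lemma 1. ∎

For a stationary kernel, membership in $B_\rho$ restricts both $g$ and $\hat g$. Proposition 9 thus turns uncertainty principles into growth thresholds. Appendix A.2 does this for two common kernels.

**Theorem 10 (Growth Thresholds).**

(i) *Let $k(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^d$. Every weight $\rho(x)=e^{-|x|^2+o(|x|)}$ is sufficient. No weight $e^{-|x|^2+\varepsilon|x|}$ with $\varepsilon>0$ is sufficient.*

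(ii) *Let $k(x,y)=(1+(x-y)^2)^{-1}$ on $\mathbb R$. Every weight $\rho(x)=\exp(-A(x)e^{\pi|x|})$ with $A(x)\to\infty$ as $|x|\to\infty$ is sufficient. No weight $\exp(-Ae^{\pi|x|})$ with a constant $A>0$ is sufficient.*

*In both negative cases, only a meagre subset of $\mathcal H_k$ is reached.*

## 5 When Do the Usual Spaces of Distributions Suffice?

The space $\mathcal F$ of Proposition 4 is tailored to the kernel and prescribes how to group the terms of the integral. The usual function spaces make no such prescription, because they have the following property.

**Definition 11.** A normal space $\mathcal F$ on $\mathbb R^d$ is *standard* if

(i) multiplication by any $\varphi\in\mathscr C_b^\infty$ maps $\mathcal F$ continuously into itself;

(ii) $\varphi_jh\to0$ in $\mathcal F$ whenever $h\in\mathcal F$ and $(\varphi_j)$ is bounded in $\mathscr C_b^\infty$ and tends to $0$ in $\mathscr C^\infty$.

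By Leibniz's rule and dominated convergence, $\mathscr C^m$, $\mathscr C_0^m$, $\mathscr C_c^m$, $L^q$ and $W^{m,q}$ ($q<\infty$) are standard. So the following theorem applies to compactly supported distributions, integrable distributions and negative Sobolev spaces.

**Theorem 12 (Temperate Spectra).** *Let $k$ be stationary, with $\Lambda=w\,d\xi+\Lambda_s$, and suppose that $E:=\{w>0\}$ has positive measure. The following are equivalent.*

(i) *Every $f\in\mathcal H_k$ is the KME of a distribution through a standard space, which may depend on $f$.*

(ii) *The KME through a single standard Fréchet space of continuous functions is onto.*

(iii) *$\Lambda_s=0$, and there are $C,N>0$ such that*
$$w(\xi)\le C(1+|\xi-\eta|)^N\,w(\eta)\qquad\text{for almost all }(\xi,\eta)\in E\times E.\tag{3}$$

*If these conditions fail, the KMEs through all standard spaces together form a meagre set.*

The proof, in Appendix A.4, rests on two estimates shown in Appendix A.3.

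**Lemma 13.** *Let $k$ be stationary, $\mathcal F$ standard with $\mathcal H_k\hookrightarrow\mathcal F$, and $L\in\mathcal F'$. There are $m$ and $M$ such that*
$$|L(\varphi g)|\le M\|\varphi\|_{\mathscr C^m}\|g\|_k\qquad(\varphi\in\mathscr C_b^\infty,\ g\in\mathcal H_k),\tag{4}$$
$$|L(h)|\le M\|h\|_{W^{m+d,2}}\qquad(h\in\mathcal F\cap\mathscr C^\infty\cap W^{m+d,2}).\tag{5}$$

Estimate (5) also limits the domain of the KME. No stationary kernel embeds, through a standard space, a distribution outside $\bigcup_sW^{-s,2}$. The Gaussian kernel attains this limit, since its RKHS is continuously contained in every $W^{s,2}$.

If $w>0$ almost everywhere, (3) gives a polynomial lower bound on $w$. Then $\mathcal H_k$ contains a Sobolev space of finite order, and $k$ is not smooth. The set $E$ in (3) nevertheless leaves room for smooth characteristic kernels.

*Example.* Let $E$ be a dense open set with $\int_Ee^{|\xi|^2}d\xi<\infty$, and let $\Lambda=1_E\,d\xi$. The kernel is entire. It is characteristic to all integrable distributions, because $\Lambda$ has full support. By (1), every $f\in\mathcal H_k$ is the KME of $(2\pi)^{-d}f\,dx$ through $L^2$.

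## 6 Conclusion

**Comparison with Related Literature.** The problem, the embedding by duality and the Sobolev case are due to Simon-Gabriel and Schölkopf (2016). The duality between Hilbert spaces of functions and of distributions, used in Remark 6, goes back to Schwartz (1964). Pillai et al. (2007) gave examples of RKHS functions that are not KMEs of finite measures. Steinwart and Ziegel (2021, Theorem 3.1) proved that an injective KME of the finite measures is onto only if the space of measures is finite-dimensional. These results say nothing about infinite measures or distributions of positive order, for which the answer depends on the kernel.

Expansions in reproducing kernels are also studied under the name of representing systems (Fricain et al., 2018; Baranov and Batenev, 2022), and Haak (2026) obtains weak-integral representations with coefficients in a Banach function space. We know of no earlier characterisation of surjectivity for distribution embeddings, nor of earlier growth thresholds.

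Theorem 12 has a counterpart for Fourier frames. A measure with such a frame is of pure type (He et al., 2013). If it has a density, that density is bounded above and below on its support (Lai, 2011; Dutkay and Lai, 2014). We borrow from this work the idea of comparing translated pieces of the spectrum. Distributions of positive order account for the polynomial factor in (3), and we assume no frame or linear choice of representatives.

The other tools are classical. The obstruction in Theorem 3 is akin to the non-invertibility of smooth convolution operators (Ehrenpreis, 1960). Perturbed orthonormal bases come from Paley and Wiener (1934), and the infinite convolution of Appendix A.1 from Ingham (1934). The sector argument of Appendix A.2 is that of Hardy (1933). Temperate weights and their spaces are those of Hörmander (1963).

**Future Work and Closing Remark.** Two cases remain open: question (I) for non-smooth kernels not covered by Proposition 4 or Theorem 7, and question (III) for non-stationary kernels or purely singular spectra. For the kernels of Table 1, we now know how far distributions go towards filling the RKHS. They fill it in the Matérn case. They fill it in the Gaussian and Cauchy cases only through conditionally convergent integrals. In the smooth cases in between, they miss a generic function.

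## Appendix A Proofs

### A.1 Proof of Theorem 7

*Suppose that (i) holds.* Then $1/w$ is polynomially bounded, so the Schwartz space is continuously contained in $\mathcal H_k$. A function $g$ orthogonal to $\mathscr C_c^\infty$ is orthogonal to all Schwartz functions. The locally integrable function $\hat g/w$ then vanishes, so $g=0$. Thus $\mathcal F:=\mathcal H_k$ is normal. The Riesz representation theorem concludes, with $\mathcal D:=\{D:\bar D\in\mathcal H_k'\}$.

*Suppose that (ii) holds.* By Proposition 4, it suffices to exclude a non-zero $g\in\mathcal H_k$ with compact support. The Fourier transform of such a $g$ is entire of exponential type and bounded on $\mathbb R^d$. Its real zero set is Lebesgue-null. By (1) in polar coordinates, there is a unit vector $\theta$ such that $G(r):=\hat g(r\theta)$ is not identically zero and $\int_1^\infty|G|^2/W<\infty$. Almost everywhere on $(1,\infty)$,
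$$\log(1/W)\le|G|^2/W-2\log|G|.$$
By Theorem 14, the right-hand side is integrable against $r^{-2}dr$. This contradicts (ii).

*Suppose that neither holds.* Then $W>0$, and the non-decreasing function $\omega:=\max(0,-\log W)$ satisfies $\sum_j2^{-j}\omega(2^j)<\infty$. For $j\ge0$, put
$$n_j:=\lceil\omega(2^{j+2})\rceil,\qquad a_j:=e\sqrt d\,2^{-j}.$$
Let $\nu$ be the law of a sum of independent vectors, $n_j$ of which are uniform on $[-a_j,a_j]^d$ for each $j$. It has compact support because $\sum n_ja_j<\infty$.

For $2^j\le|\xi|<2^{j+1}$, each vector of the $j$-th group has a characteristic function of modulus at most $\sqrt d/(a_j|\xi|)\le1/e$. So the characteristic function of $\nu$ has modulus at most $e^{-n_j}\le\min(1,W(2|\xi|))$ there. Take $\varphi_0\in\mathscr C_c^\infty$ with $\int\varphi_0\ne0$, and put $\varphi:=\nu*\varphi_0\in\mathscr C_c^\infty$. Then
$$|\hat\varphi(\xi)|^2\le W(2|\xi|)\,|\hat\varphi_0(\xi)|^2\qquad(|\xi|\ge1).$$
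By (1),
$$\|e_a\varphi\|_k^2=\int\frac{|\hat\varphi(\xi)|^2}{W(|\xi+a|)}\,d\xi .$$
The integrand is at most $|\hat\varphi_0(\xi)|^2$ for $|\xi|\ge\max(1,|a|)$, and it is bounded elsewhere. Hence $e_a\varphi\in\mathcal H_k$ for all $a$. As $\hat\varphi(0)\ne0$, there is also $c>0$ such that
$$\|e_a\varphi\|_k^2\ge c/W(|a|-1)\qquad(|a|\ge2).$$
Since (i) fails, each set $S_m:=\{(1+|a|)^{-m}e_a\varphi:a\in\mathbb R^d\}$ is unbounded in $\mathcal H_k$. But $S_m$ consists of test functions with a common compact support and bounded $\mathscr C^m$-norms. So every distribution is bounded on some $S_m$, and Lemma 1 concludes. ∎

### A.2 Proof of Theorem 10

In each case we verify the hypothesis of Proposition 9.

*Gaussian kernel, lower bound.* Let $\gamma(x):=e^{-|x|^2}$. The ratio $|\hat\gamma|^2/w$ is a positive constant. Hence $\gamma\notin\mathcal H_k$, $\mathcal H_k=\gamma*L^2$, and $\|\gamma*u\|_k$ is proportional to $\|u\|_{L^2}$. Let $u_\delta$ be the uniform probability density on the ball $B(0,\delta)$, with $\delta\le\varepsilon/2$. Then
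$$0\le\gamma*u_\delta(x)\le e^{-|x|^2+\varepsilon|x|},$$
while $\|u_\delta\|_{L^2}\to\infty$ as $\delta\to0$. So $B_\rho$ is unbounded.

*Gaussian kernel, upper bound.* Let $g=\gamma*u\in B_\rho$, where $\rho(x)=e^{-|x|^2+o(|x|)}$. Fix a unit vector $\theta$ and consider the entire function
$$G(z):=\int e^{2z\,\theta\cdot y-|y|^2}u(y)\,dy,\qquad z=s+it .$$
The Cauchy–Schwarz inequality gives $|G(s+it)|\le Ce^{s^2}$. On the real axis $G(s)=e^{s^2}g(s\theta)$, so $|G(s)|\le C_\varepsilon e^{\varepsilon|s|}$ for every $\varepsilon>0$.

For $\delta>0$, put $h(z):=G(z)e^{-\varepsilon z+i\delta z^2}$. In the first quadrant, $|h(z)|\le Ce^{s^2-2\delta st}$. So $|h|\le C$ where $2\delta t\ge s\ge0$. Also $|h|\le C_\varepsilon$ on the positive real axis. The remaining sector has opening less than $\pi/2$, so Theorem 15 gives $|h|\le\max(C,C_\varepsilon)$ there. Letting $\delta\to0$, and treating the other quadrants by symmetry, we get
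$$|G(s+it)|\le\max(C,C_\varepsilon)\,e^{\varepsilon|s|}.$$
Thus $G(z)e^{-\varepsilon z}$ is bounded in the right half-plane, and bounded by $C$ on its boundary. By Theorem 15 it is bounded by $C$ throughout. Let $\varepsilon\to0$ and argue likewise on the left. Then $G$ is bounded, hence constant.

So $g(s\theta)=g(0)\gamma(s\theta)$ for all $s$ and $\theta$. Since $\gamma\notin\mathcal H_k$, we get $g=0$.

*Cauchy kernel, lower bound.* Here $w(\xi)=e^{-|\xi|}/2$. Let $g(z):=\exp(-z^2-2A\cosh\pi z)$. On the real axis, $|g(x)|\le\exp(-Ae^{\pi|x|})$. For $|y|\le1/2$, we have $\operatorname{Re}\cosh\pi(x+iy)\ge0$, so $|g(x+iy)|\le e^{1/4-x^2}$. Shifting the contour to $y=\pm1/2$ shows that $e^{|\xi|/2}\hat g\in L^2$. Hence all the functions $e_ag$ lie in $B_\rho$, and
$$\|e_ag\|_k^2=2\int|\hat g(\xi)|^2e^{|\xi+a|}\,d\xi\longrightarrow\infty\qquad(|a|\to\infty).$$

*Cauchy kernel, upper bound.* Let $g\in B_\rho$, where $A(x)\to\infty$. Take $\varphi\in\mathscr C_c^\infty$ and put $g_1:=g*\varphi$. Then $e^{|\xi|/2}\hat g_1\in L^1$. So $g_1$ extends to a bounded continuous function on the strip $|\operatorname{Im}z|\le1/2$, holomorphic inside. By the Riemann–Lebesgue lemma, it tends to $0$ uniformly at both ends of the strip.

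The function $G(z):=g_1(\pi^{-1}\log z)$ is therefore bounded and continuous on $\operatorname{Re}z\ge0$, and holomorphic inside. The bound $|g|\le\rho$ gives $G(s)=O(e^{-ns})$ as $s\to+\infty$, for every $n$. By Theorem 15 in each of the two quadrants, $G(z)e^{nz}$ is bounded. By the same theorem in the half-plane, it is bounded by $\sup|G|$. Letting $n\to\infty$ gives $G=0$. As $\varphi$ was arbitrary, $g=0$. ∎

### A.3 Proof of Lemma 13

The bilinear form $(\varphi,g)\mapsto L(\varphi g)$ is separately continuous on the product of Fréchet spaces $\mathscr C_b^\infty\times\mathcal H_k$. It is thus jointly continuous, which is (4).

For (5), choose a ball $B$ with $\Lambda(B)>0$ and let $u(x):=\Lambda(B)^{-1}\int_Be^{ix\cdot\xi}d\Lambda(\xi)$. This is a smooth element of $\mathcal H_k$ with $u(0)=1$. Choose $\delta>0$ such that $|u|\ge1/2$ on $Q:=(-\delta,\delta)^d$. Choose $\chi\in\mathscr C_c^\infty(Q)$ with $\sum_{n\in\delta\mathbb Z^d}\chi(\cdot-n)=1$.

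For $h\in\mathscr C_c^\infty$, put $\varphi_n:=h\,\chi(\cdot-n)/u(\cdot-n)$ and $a_n:=\|\varphi_n\|_{\mathscr C^m}$. We sum over the finitely many $n$ with $a_n\ne0$. With independent random signs $\epsilon_n$,
$$h=\mathbb E\Big[\Big(\sum_n\epsilon_n\frac{\varphi_n}{a_n}\Big)\Big(\sum_n\epsilon_na_n\,u(\cdot-n)\Big)\Big].$$
Each point lies in at most $2^d$ of the cubes $n+Q$, so the first factor has $\mathscr C^m$-norm at most $2^d$. The squared RKHS norm of the second factor has mean $\|u\|_k^2\sum a_n^2$. By (4),
$$|L(h)|\le2^dM\|u\|_k\Big(\sum_na_n^2\Big)^{1/2}.$$
Sobolev's inequality gives $a_n\le C\|h\|_{W^{m+d,2}(n+Q)}$, with $C$ independent of $n$. After enlarging $M$, this proves (5) for test functions.

For general $h$, take $\chi_0\in\mathscr C_c^\infty$ equal to $1$ near $0$. The test functions $\chi_0(\cdot/j)h$ converge to $h$ in $W^{m+d,2}$. They also converge in $\mathcal F$, because $\mathcal F$ is standard. ∎

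### A.4 Proof of Theorem 12

Clearly (ii) implies (i). Steps 1 and 2 show that the KMEs form a meagre set when (iii) fails. Step 3 shows that (iii) implies (ii).

*Step 1: inequality (3) is necessary.* Let
$$S_m:=\{(1+|a|)^{-m}e_ag:\ a\in\mathbb R^d,\ \|g\|_k\le1,\ e_ag\in\mathcal H_k\}.$$
By (4), if $f$ is a KME through a standard space, then $\langle\cdot,f\rangle_k$ is bounded on some $S_m$. By Lemma 1, it suffices to deduce (3) from the boundedness of one $S_m$, say by $C$.

Fix $a$. Let $A$ be a bounded Borel set on which $w$ and $w(\cdot+a)$ are bounded away from $0$, and let $\hat g=1_A$. By (1),
$$\int_A\frac{d\xi}{w(\xi+a)}\le C^2(1+|a|)^{2m}\int_A\frac{d\xi}{w(\xi)} .$$
As $A$ is arbitrary, $w(\xi)\le C^2(1+|a|)^{2m}w(\xi+a)$ for almost all $\xi\in E\cap(E-a)$. Fubini's theorem gives (3).

*Step 2: the singular part must vanish.* Suppose that $\Lambda_s\ne0$, and fix $\xi_1\in\operatorname{supp}\Lambda_s$. Choose $n_0$ such that $E_0:=\{1/n_0\le w\le n_0\}$ has positive measure, and fix a density point $\xi_0$ of $E_0$. Fix also a Schwartz function $\beta$ with $\beta(0)=1$ and $\operatorname{supp}\hat\beta\subset B(0,1)$.

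Given $\varepsilon\in(0,1)$, choose $r\in(0,1)$ such that
$$|B(\xi_0,3r)\setminus E_0|\le\varepsilon^2|B(0,r)|.\tag{6}$$
Let $g$ be a unit vector of $\mathcal H_k$ whose Fourier transform is a multiple of the restriction of $\Lambda_s$ to $B(\xi_1,r)$. It is bounded. It is not in $L^2$, since its Fourier transform is singular.

For $R\ge1/r$, the function $\beta(\cdot/R)g$ lies in $L^2$ and has spectrum in $B(\xi_1,2r)$. By Fatou's lemma, its $L^2$-norm tends to infinity with $R$. So we can choose $R\ge1/r$ and $t\in(0,1]$ such that $u:=t\beta(\cdot/R)g$ satisfies $\|\hat u\|_{L^2}=1/\varepsilon$.

By (6), the average over $a\in B(\xi_0-\xi_1,r)$ of
$$\int 1_{\{\eta+a\notin E_0\}}\,|\hat u(\eta)|^2\,d\eta$$
is at most $\varepsilon^2\|\hat u\|_{L^2}^2=1$. Pick $a$ in that ball for which the integral is at most $1$. Write $e_au=h_\varepsilon+h_\varepsilon'$, where $\hat h_\varepsilon=1_{E_0}\widehat{e_au}$. By (1),
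$$h_\varepsilon\in\mathcal H_k,\qquad\|h_\varepsilon\|_k^2\ge(\varepsilon^{-2}-1)/n_0 .$$

Now let $\mathcal F$ be standard with $\mathcal H_k\hookrightarrow\mathcal F$, and let $L\in\mathcal F'$. The multipliers $te_a\beta(\cdot/R)$ are bounded in $\mathscr C_b^\infty$ independently of $\varepsilon$. So $L(e_au)$ is bounded in $\varepsilon$, by (4).

The function $h'_\varepsilon=e_au-h_\varepsilon$ belongs to $\mathcal F$. Its Fourier transform is supported in $B(\xi_0,3)$ and has $L^2$-norm at most $1$. So it is smooth, and $L(h'_\varepsilon)$ is bounded in $\varepsilon$, by (5).

Hence $L$ is bounded on the set $\{h_\varepsilon:0<\varepsilon<1\}$. This set is unbounded in $\mathcal H_k$ and depends neither on $\mathcal F$ nor on $L$. Lemma 1 concludes.

*Step 3: condition (iii) is sufficient.* Define
$$v(\xi):=\operatorname*{ess\,sup}_\eta\ w(\eta)(1+|\xi-\eta|)^{-N}.$$
Then $v>0$ and
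$$v(\xi)\le(1+|\xi-\xi'|)^Nv(\xi')\qquad\text{for all }\xi,\xi'.\tag{7}$$
By (3), $v\le Cw$ almost everywhere on $E$, so (7) shows that $v$ is finite everywhere. Covering $\mathbb R^d$ by cubes of diameter $1$ shows that $w\le2^Nv$ almost everywhere.

Let $\mathcal B$ be the Hilbert space of tempered distributions with $\|h\|_{\mathcal B}^2:=\int|\hat h|^2/v<\infty$. Its norm is equivalent to $\|\cdot\|_k$ on $\mathcal H_k$. By (7) and the first paragraph of Appendix A.1, $\mathcal B$ is normal. We claim that, for $m>d+N/2$,
$$\|\varphi h\|_{\mathcal B}\le C'\|\varphi\|_{\mathscr C^m}\|h\|_{\mathcal B}\qquad(\varphi\in\mathscr C_b^\infty,\ h\in\mathcal B).\tag{8}$$

By density, we may take $h\in\mathscr C_c^\infty$. Choose $\kappa\in\mathscr C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\kappa(\cdot-j)=1$. Let $\varphi^{(j)}$ have Fourier transform $\kappa(\cdot-j)\hat\varphi$. It is the convolution of $\varphi$ with $e_j$ times a fixed Schwartz function. Integrating by parts $m$ times gives
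$$\|\varphi^{(j)}\|_\infty\le C_1(1+|j|)^{-m}\|\varphi\|_{\mathscr C^m}.$$
For $l\in\mathbb Z^d$, let $h_l$ have Fourier transform $1_{l+[0,1)^d}\hat h$. By (7), $\|h\|_{\mathcal B}^2$ is comparable to $\sum_l\|h_l\|_{L^2}^2/v(l)$. The spectrum of $\varphi^{(j)}h_l$ lies in $j+l+[-1,2]^d$, and for fixed $j$ these cubes have bounded overlap. Therefore
$$\|\varphi^{(j)}h\|_{\mathcal B}^2\le C_2\|\varphi^{(j)}\|_\infty^2\sum_l\frac{\|h_l\|_{L^2}^2}{v(j+l)}\le C_3(1+|j|)^{N-2m}\|\varphi\|_{\mathscr C^m}^2\|h\|_{\mathcal B}^2 .$$
Taking square roots and summing over $j$ proves (8).

Property (ii) of Definition 11 holds in $\mathcal B$ when $h$ is a test function. By (8) and density, it holds for all $h\in\mathcal B$. So the Fréchet space $\mathcal F:=\mathcal B\cap\mathscr C^0$ has properties (i) and (ii) of that definition. It is also normal: cut-offs approximate any $h\in\mathcal F$ by compactly supported elements, and their mollifications converge both in $\mathcal B$ and in $\mathscr C^0$.

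Finally, $\mathcal F$ induces on $\mathcal H_k$ its norm topology. By the Hahn–Banach theorem, every form $\langle\cdot,f\rangle_k$ extends to an element $\bar D$ of $\mathcal F'$, and then $f=\Phi_k(D)$. ∎

## Appendix B Background Material

Both theorems can be found in Koosis (1988, Chapter III).

**Theorem 14 (Logarithmic Integral).** *If $G\not\equiv0$ is entire of exponential type and bounded on $\mathbb R$, then $\int_{\mathbb R}\big|\log|G(r)|\big|\,(1+r^2)^{-1}dr<\infty$.*

**Theorem 15 (Phragmén–Lindelöf).** *Let $h$ be holomorphic in a sector of opening $\pi/\lambda$ and continuous on its closure. Suppose that $|h(z)|\le C\exp(C|z|^\beta)$ for some $0\le\beta<\lambda$. If $|h|\le M$ on the boundary, then $|h|\le M$ in the sector.*
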